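# Convex Reconstruction of Sparse and Flat Matrix Signals: A Proof by Plane Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract** *Tian proved that an n-by-n matrix whose columns are s-sparse and of equal $l_1$-norm can be robustly reconstructed from about $ns\log(Cn^6)$ Gaussian measurements by minimizing the largest column $l_1$-norm. We prove this theorem from first principles, with the same error bound and probability and with $n^4$ in place of $n^6$ in the leading term. The proof estimates the effect of one plane rotation of two Gaussian vectors, then iterates along spherical coordinates. It needs no comparison inequality, concentration theorem, width, subdifferential or net. We also give short proofs of the same paper's RIP condition, sub-Gaussian bound and width estimates. Its support stability theorem turns out to apply only when n = 1, and its two reconstruction theorems for Kronecker measurements are false.*

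## 1 Introduction

In compressive sensing, known structure makes up for missing measurements. When the signal is a matrix, as in array radar or dynamic tomography, this structure may be local: each column has few nonzero entries. A natural regularizer is then $|||X|||_1:=\max_j|x_j|_1$. Heins, Moeller and Burger [2] studied it in transposed form, and Tian [1] developed its reconstruction theory for signals whose columns also have equal $l_1$-norms.

The central quantitative result of [1] is its Theorem 5.1, which bounds the number of Gaussian measurements needed for robust reconstruction. We take it as the main theorem. Its proof computes the subdifferential of the regularizer, estimates a Gaussian width by polarity, and applies Gordon's escape theorem [3]. The shortest route we know in the literature first reduces the problem to ordinary $l_1$-minimization, in the spirit of [2, Lemma 2], and then follows [4] or [5, sec. 3–4]. That route still needs Gordon's min–max comparison, Gaussian concentration, polarity for descent cones and a width calculation. More elementary methods give less. The dual certificate argument of [6] treats noise-free data, and net arguments such as [7] lose the numerical constants in the theorem.

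**Contributions and Paper Organization** Our main contribution is a proof of [1, Theorem 5.1] that uses none of these four ingredients. It is contained in sec. 2.2 and sec. 5.1 and quotes no result from the literature. The image of a unit vector under a Gaussian matrix can be built by rotating in one column at a time. If every rotation is charged a penalty for its angle, then even the best choice of angle gains little, and the gain is bounded by a one-dimensional integral.

Differentiating along a rotation of two Gaussian vectors is the device of Maurey and Pisier [8]. Controlling a maximum through its derivative is in the spirit of Rice's method, which was applied to the null space property in a different way in [9]. We have not seen the penalized recursion along spherical coordinates elsewhere.

The other results highlighted in [1] are treated separately, and the main proof does not depend on them. Sec. 3 proves the RIP condition with better constants, and sec. 4 settles the support stability theorem by counting dimensions. Sec. 5.2 and sec. 6.1 prove the sub-Gaussian theorem and the three width estimates. Sec. 6.2 disproves [1, Theorems 6.1 and 6.2].

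## 2 Problems, Concepts and Quoted Facts

**Conventions and Notations**: All matrices are real, and $x_j$ is the $j$-th column of $X$. We write $\langle X,Y\rangle=\mathrm{tr}(X^TY)$, $|X|_F$ for the Frobenius norm, and $|X|_1=\sum_{ij}|X_{ij}|$. For $1\le s\le n$, $\Sigma_s^{n\times n}$ consists of the matrices with at most $s$ nonzero entries per column. An *$s$-sparsity pattern* $S$ selects a set $S_j$ of at most $s$ positions in each column $j$. The restrictions of $H$ to $S$ and to its complement are $H_S$ and $H_{\sim S}$. A matrix is *flat* if its columns have equal $l_1$-norms. The letter $C$ denotes absolute constants.

### 2.1 The Two Problems

Let $\Phi:\mathbb R^{n\times n}\to\mathbb R^m$ be linear, with $\Phi(Z)_i=\langle\Phi_i,Z\rangle$. Given $y=\Phi(X)+e$ with $|e|_2\le\eta$, consider

$$MP_{y,\Phi,\eta}:\qquad \min|||Z|||_1\quad\text{s.t.}\quad|y-\Phi(Z)|_2\le\eta .$$

Problem $MP_{Y,A,B,\eta}$ is the case $\Phi(Z)=AZB^T$, where $A,B$ are $m$-by-$n$ and the residual is measured in the Frobenius norm.

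### 2.2 The Cone of Errors

The following reduction is standard [4, 5]. Let $X\in\Sigma_s^{n\times n}$, and choose a pattern $S$ containing its support with all $|S_j|=s$. Let $J=\{j:|x_j|_1=|||X|||_1\}$ and $r=|J|$. Define

$$K_X:=\{H:\ |h_{j,\sim S_j}|_1\le|h_{j,S_j}|_1\ \text{ for all } j\in J\}.$$

If $|||X+H|||_1\le|||X|||_1$, then for $j\in J$

$$|x_j|_1\ge|x_j+h_j|_1\ge|x_j|_1-|h_{j,S_j}|_1+|h_{j,\sim S_j}|_1,$$

so $H\in K_X$. Thus $K_X$ contains the descent cone of the regularizer at $X$. When $X$ is flat, summing over the columns gives

$$|H_{\sim S}|_1\le|H_S|_1\le\sqrt{ns}\,|H_S|_F\qquad(H\in K_X).\tag{2.1}$$

For a closed cone $K$, let $\lambda_{\min}(\Phi;K)$ be the minimum of $|\Phi(H)|_2$ over the Euclidean unit vectors of $K$. Since $X$ is feasible, every minimizer $X^*$ satisfies $X^*-X\in K_X$ and $|\Phi(X^*-X)|_2\le2\eta$. Hence, for $\delta>0$,

$$\lambda_{\min}(\Phi;K_X)>2\eta/\delta\quad\Longrightarrow\quad|X^*-X|_F\le\delta.\tag{2.2}$$

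### 2.3 Facts Used Only in Sec. 5.2 and Sec. 6

**FACT 2.1** [10, sec. 2.5–2.6] Let $|\xi|_{\psi_2}=\inf\{b>0:Ee^{\xi^2/b^2}\le2\}$. A tail bound $P[|\xi|\ge u]\le2e^{-u^2/2\sigma^2}$ for all $u>0$ implies $|\xi|_{\psi_2}\le C\sigma$. If the $\xi_i$ are independent and centered with $|\xi_i|_{\psi_2}\le\sigma$, then $P[|\sum v_i\xi_i|>u]\le2\exp(-u^2/(C\sigma^2|v|_2^2))$.

**FACT 2.2** (Bounded differences, symmetrization and contraction [11, ch. 6 and 11]) Let $\Phi_1,\dots,\Phi_m$ be i.i.d. integrable random matrices, and let $G=m^{-1/2}\sum\varepsilon_i\Phi_i$ with independent random signs $\varepsilon_i$. Let $T$ be compact, and let $\varphi:\mathbb R\to[0,L]$ be 1-Lipschitz with $\varphi(0)=0$. For $t>0$, with probability at least $1-e^{-2t^2}$, every $U\in T$ satisfies

$$m^{-1/2}\sum_i\varphi(\langle\Phi_i,U\rangle)\ge\sqrt m\,E\varphi(\langle\Phi_1,U\rangle)-2E\max_{V\in T}\langle G,V\rangle-Lt.$$

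**FACT 2.3** (Wendel [12]) The probability that $n$ independent $N(0,I_m)$ vectors lie in a common closed half-space bounded by a hyperplane through $0$ is $2^{1-n}\sum_{i<m}\binom{n-1}{i}$.

## 3 The RIP Condition for Robust Reconstruction

**Theorem 3.1** Let $0<\delta_s<1$ and $\Delta_s>0$. Suppose that

(1) $|\Phi(Z)|_2^2\ge(1-\delta_s)|Z|_F^2$ for $Z\in\Sigma_s^{n\times n}$;

(2) $|\langle\Phi(Z),\Phi(W)\rangle|\le(\Delta_s/n)\sum_j|z_j|_2|w_j|_2$ for disjointly supported $Z,W\in\Sigma_s^{n\times n}$.

Then for every $H$ and every $s$-sparsity pattern $S$,

$$|||H_S|||_1\le\frac{\sqrt s\,\Delta_s}{n(1-\delta_s)}|||H_{\sim S}|||_1+\sqrt{\frac{s}{1-\delta_s}}\,|\Phi(H)|_2.$$

*Proof* Let $Z$ agree with $H_S$ in column $j$ and vanish elsewhere. Split $H-Z$ into single entries and apply (2). Entries outside column $j$ contribute nothing, so

$$|\Phi(Z)|_2^2\le|\Phi(Z)|_2|\Phi(H)|_2+(\Delta_s/n)|Z|_F\,|||H_{\sim S}|||_1.$$

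For $Z\ne0$, divide by $|\Phi(Z)|_2$ and use (1) on both sides. Finally use $|z_j|_1\le\sqrt s|Z|_F$ and maximize over $j$. □

*Remark* 3.1: Both coefficients are at most those of [1, Theorem 3.5]. No sorting of entries or shifting inequality is needed.

## 4 The Conditions for Support and Sign Stability

Let $\Phi_S$ be the restriction of $\Phi$ to matrices supported in $S$. The two conditions below are among the hypotheses of [1, Theorem 4.1].

**Theorem 4.1** Let $m\ge1$. Suppose that, for some pattern $S$, (1) $\Phi_S^T(z)$ has no zero column for any $z\ne0$, and (2) $\Phi_S^T\Phi_S$ is bijective. Then $m=n=1$.

*Proof* By (1), the map sending $z$ to column $j$ of $\Phi_S^T(z)$ is injective, so $m\le|S_j|$. By (2), $\sum_j|S_j|\le m$. Hence $n=1$ and $m\le|S_1|\le1$. □

*Remark* 4.1: This proves [1, Theorem 4.1]. In the only possible case, $\Phi$ is a scalar $a\ne0$. The minimizer is the unique point nearest to $0$ in an interval of length $2\eta/|a|$ containing $X$. It vanishes if $X$ does, lies within $2\eta/|a|$ of $X$, and has the sign of $X$ when $|X|>2\eta/|a|$. These are the assertions of that theorem.

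## 5 Number of Measurements for Problem $MP_{y,\Phi,\eta}$

### 5.1 Case 1: Gaussian Measurements

We call $p:[0,\pi/2]\to\mathbb R$ a *penalty* if it is $C^1$ with $p(0)=0$ and $p'\ge0$. Its *cost* is

$$c(p):=\sqrt{2/\pi}\int_0^{\pi/2}e^{-p'(\psi)^2/2}\,d\psi.$$

**Lemma 5.1** (One rotation) Let $g,g'$ be independent $N(0,I_m)$ vectors, $f:\mathbb R^m\to[0,\infty)$ a 1-Lipschitz function, and $p$ a penalty. Put $g_\psi=g\cos\psi+g'\sin\psi$. Then for $t>0$,

$$E\max_{|\psi|\le\pi/2}e^{-t[f(g_\psi)+p(|\psi|)]}\le(1+t\,c(p))\,Ee^{-tf(g)}.$$

*Proof* Mollifying $f$ preserves the hypotheses and approximates $f$ uniformly, so we may assume it is smooth. Let $u(\psi)$ be the expression being maximized. Then

$$\max_{0\le\psi\le\pi/2}u(\psi)-u(0)\le\int_0^{\pi/2}(u')_+\,d\psi\le t\int_0^{\pi/2}e^{-tf(g_\psi)}\big(-\langle\nabla f(g_\psi),\dot g_\psi\rangle-p'(\psi)\big)_+d\psi,$$

where $\dot g_\psi=-g\sin\psi+g'\cos\psi$. For fixed $\psi$, the vectors $g_\psi$ and $\dot g_\psi$ are independent and standard Gaussian. Given $g_\psi$, the inner product is therefore a centered Gaussian variable of variance at most 1. With $\gamma\sim N(0,1)$, the last factor has conditional mean at most

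$$E(\gamma-p'(\psi))_+\le E[\gamma\,1_{\gamma>p'(\psi)}]=(2\pi)^{-1/2}e^{-p'(\psi)^2/2}.$$

So the expected increase over $[0,\pi/2]$ is at most $\frac12t\,c(p)\,Ee^{-tf(g)}$. Replacing $g'$ by $-g'$ gives the same bound over $[-\pi/2,0]$. Add the two bounds to $Eu(0)=Ee^{-tf(g)}$. □

**Lemma 5.2** (All rotations) Let $\Phi$ be an $m$-by-$N$ matrix with independent $N(0,1)$ entries. Let $S$ be a set of $k\ge1$ coordinates and $K=\{h:|h_{\sim S}|_1\le\sqrt k\,|h_S|_2\}$. Put $b=\sqrt m-\sqrt k\,(\sqrt{2\log N}+7)$. Then for $t>0$,

$$P[\lambda_{\min}(\Phi;K)\le b-t]\le e^{-t^2/2}.$$

*Proof* Number the coordinates so that those in $S$ come first. Let $g_1,\dots,g_N$ be the columns of $\Phi$, and let $g_0$ be one more independent $N(0,I_m)$ vector. Choose the penalties

$$p_i(\psi)=\tfrac12\sqrt i\,\psi^2\quad(i\le k),\qquad p_i(\psi)=\sqrt{2\log N}\,\psi\quad(i>k).$$

Their costs are at most $1/\sqrt i$ and $\sqrt{\pi/2}/N$ respectively, so they sum to at most $2\sqrt k+\sqrt{\pi/2}$.

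*Recursion.* Define

$$f_N(x)=|x|_2,\qquad f_{i-1}(x)=\min_{|\psi|\le\pi/2}\big[f_i(x\cos\psi+g_i\sin\psi)+p_i(|\psi|)\big],\qquad F=f_0(g_0).$$

Each $f_i$ is nonnegative, 1-Lipschitz and determined by $g_{i+1},\dots,g_N$. Conditioning on these vectors and applying Lemma 5.1 to $(g_0,g_i)$ gives $Ee^{-tf_{i-1}(g_0)}\le e^{tc(p_i)}Ee^{-tf_i(g_0)}$. Consequently

$$Ee^{-tF}\le e^{t(2\sqrt k+\sqrt{\pi/2})}\,Ee^{-t|g_0|_2}.\tag{5.1}$$

*Spherical coordinates.* Let $h\in K$ be a unit vector, so that $h_S\neq0$. Put $R_0=0$ and $R_i=(h_1^2+\dots+h_i^2)^{1/2}$. Define $\psi_i\in[-\pi/2,\pi/2]$ by

$$(R_{i-1},h_i)=R_i(\cos\psi_i,\sin\psi_i),$$

with $\psi_i=0$ if $R_i=0$. The points $z_0=g_0$ and $z_i=z_{i-1}\cos\psi_i+g_i\sin\psi_i$ satisfy $R_iz_i=R_{i-1}z_{i-1}+h_ig_i$, so $z_N=\Phi h$. Using these angles in the recursion gives

$$F\le|\Phi h|_2+\sum_{i=1}^Np_i(|\psi_i|).\tag{5.2}$$

For $i>k$ we have $|\psi_i|\le|\tan\psi_i|\le|h_i|/|h_S|_2$. Since $h\in K$, these terms contribute at most $\sqrt{2k\log N}$.

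For $i\le k$ we average over the $k!$ numberings of $S$. Given the set of the first $i$ coordinates, each of them is equally likely to come last. Hence $\sin^2\psi_i$, which equals $h_i^2/R_i^2$ when $R_i>0$, has average at most $1/i$. As $|\psi_i|\le\frac\pi2|\sin\psi_i|$, these terms contribute on average at most $\frac{\pi^2}8\sum_{i\le k}i^{-1/2}\le\frac{\pi^2}4\sqrt k$.

Let $\bar F$ be the average of $F$ over the numberings. It does not depend on $h$, so (5.2) yields

$$\bar F\le\lambda_{\min}(\Phi;K)+\sqrt{2k\log N}+\tfrac{\pi^2}4\sqrt k.\tag{5.3}$$

By convexity of the exponential, $\bar F$ also satisfies (5.1).

*A single Gaussian vector.* The density of $|g_0|_2$ is proportional to $x^{m-1}e^{-x^2/2}$ on $x>0$. Put $w=x+t/2$. Since $x\le we^{-t/(2w)}$ and $w+(m-1)/w\ge2\sqrt{m-1}$,

$$x^{m-1}e^{-x^2/2-tx}\le w^{m-1}e^{-w^2/2}\,e^{-\frac t2(w+\frac{m-1}w)+\frac38t^2}\le w^{m-1}e^{-w^2/2}\,e^{-t\sqrt{m-1}+\frac38t^2}.$$

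Integration gives $Ee^{-t|g_0|_2}\le e^{-t(\sqrt m-1)+3t^2/8}$. Combine this with (5.1) and (5.3). Since $2+\pi^2/4+\sqrt{\pi/2}+1<7$, we get

$$Ee^{-t\lambda_{\min}(\Phi;K)}\le e^{-tb+3t^2/8}.$$

By Markov's inequality, the probability in the lemma is at most $e^{-5t^2/8}$. □

**Theorem 5.1** (Main theorem; [1, Theorem 5.1]) Let $\Phi:\mathbb R^{n\times n}\to\mathbb R^m$ have independent $N(0,1)$ entries. Let $X\in\Sigma_s^{n\times n}$ be flat, and let $y=\Phi(X)+e$ with $|e|_2\le\eta$. There is an absolute constant $C$ such that, if $t,\delta>0$ and

$$m\ge\Big(t+2\eta/\delta+\sqrt{ns\log(Cn^6)}\Big)^2,$$

then with probability at least $1-e^{-t^2/2}$ every minimizer $X^*$ of $MP_{y,\Phi,\eta}$ satisfies $|X^*-X|_F\le\delta$. In fact it suffices that

$$\sqrt m\ge t+2\eta/\delta+\sqrt{ns}\,\big(2\sqrt{\log n}+7\big).\tag{5.4}$$

*Proof* By (2.1), $K_X$ lies in the cone of Lemma 5.2 with $N=n^2$ and $k=ns$. Under (5.4), that lemma gives $\lambda_{\min}(\Phi;K_X)>2\eta/\delta$ with the stated probability, and (2.2) applies. The first condition implies (5.4) when $\log C=147$, because $(2\sqrt{\log n}+7)^2\le6\log n+147$. □

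*Remark* 5.1: The good event depends only on $S$. It serves all flat signals supported in $S$ and all admissible noise vectors at once.

### 5.2 Case 2: Sub-Gaussian Measurements

Without rotation invariance we do use a width. For a random matrix $G$, put

$$W(G):=E\max\{\langle G,H\rangle:H\in K_X,\ |H|_F=1\}.$$

The next estimate uses a maximum of entries as a threshold, an idea found in dual form in [13]. It requires no independence.

**Lemma 5.3** If $EG_{ij}^2\le v^2$ and $E|g_j|_\infty^2\le\mu^2$ for all $i,j$, then

$$W(G)^2\le v^2n(n-r)+rs(v+\mu)^2.$$

*Proof* For $H\in K_X$ and $j\in J$ we have $|\langle g_j,h_j\rangle|\le\sum_{i\in S_j}(|G_{ij}|+|g_j|_\infty)|H_{ij}|$. When $|H|_F=1$, Cauchy–Schwarz gives

$$\langle G,H\rangle^2\le\sum_{j\notin J}|g_j|_2^2+\sum_{j\in J}\sum_{i\in S_j}(|G_{ij}|+|g_j|_\infty)^2.$$

Maximize over $H$, take expectations, and use the inequalities of Jensen and Minkowski. □

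If all entries satisfy $P[|G_{ij}|>u]\le ae^{-u^2/2b^2}$ with $a\ge1$, a union bound lets us take

$$\mu^2=\int_0^\infty\min(1,an\,e^{-u/2b^2})\,du=2b^2(1+\log(an)).\tag{5.5}$$

*Remark* 5.2: For standard Gaussian entries, take $v=a=b=1$. Since $(1+\mu)^2\le2+2\mu^2$,

$$W(G)^2\le n^2-r\big(n-s\log(e^6n^4)\big).\tag{5.6}$$

This proves [1, Lemma 5.1] for every $r$.

**Theorem 5.2** Let the $\Phi_i$ be i.i.d. and centered. Suppose that $E|\langle\Phi_1,U\rangle|\ge\alpha>0$ and $P[|\langle\Phi_1,U\rangle|\ge u]\le2e^{-u^2/2\sigma^2}$ whenever $|U|_F=1$ and $u>0$. Put $\rho=\sigma/\alpha$. If $X\in\Sigma_s^{n\times n}$ is flat, $t,\delta>0$ and

$$\alpha\sqrt m\ge4\alpha\rho^2t+4\eta/\delta+C\sigma\sqrt{ns\log(2n)},$$

then with probability at least $1-e^{-2t^2}$ every minimizer satisfies $|X^*-X|_F\le\delta$.

*Proof* We follow the scheme of Mendelson's small-ball method [5, sec. 5], with Lemma 5.3 in place of generic chaining. Take $\varphi(x)=\min(|x|,L)$ with $L=2\alpha\rho^2$. Since $\varphi(x)\ge|x|-x^2/(4L)$ and $E\langle\Phi_1,U\rangle^2\le4\sigma^2$, we have $E\varphi(\langle\Phi_1,U\rangle)\ge\alpha/2$ for unit $U$. Also $|\Phi(U)|_2\ge m^{-1/2}\sum_i\varphi(\langle\Phi_i,U\rangle)$. So FACT 2.2 gives, with the stated probability,

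$$\lambda_{\min}(\Phi;K_X)\ge\alpha\sqrt m/2-2W(G)-Lt.$$

By FACT 2.1, (5.5) and Lemma 5.3 with $r=n$, we have $W(G)\le C'\sigma\sqrt{ns\log(2n)}$ for an absolute constant $C'$. Take $C>4C'$ and apply (2.2). □

*Remark* 5.3: Since $\rho\ge1/2$, this implies [1, Theorem 5.2] once two misprints there are corrected. The first-moment hypothesis needs an absolute value, and the prefactor $\rho^4/\alpha$ must be $\rho^4/\alpha^2$. Without the second correction, rescaling $\Phi$ at $\eta=0$ would make the required $m$ arbitrarily small.

## 6 Number of Measurements for Problem $MP_{Y,A,B,\eta}$

### 6.1 The Width Estimates

Let $A$ and $B$ be independent, each with i.i.d. centered entries. The width used in [1, sec. 6] is at most $W(G)$ for $G=m^{-1}A^T\mathcal EB$, where $\mathcal E$ is an independent $m$-by-$m$ matrix of independent random signs.

**Lemma 6.1** If $A$ and $B$ are standard Gaussian, then (5.6) holds. If their entries have $\psi_2$-norms $\sigma_A$ and $\sigma_B$, then

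$$W(G)^2\le\sigma_A^2\sigma_B^2\big(n(n-r)+Crs\log(2n)\big).$$

*Proof* We have $g_j=A^Tv_j$, where $v_j=m^{-1}\mathcal Eb_j$ is independent of $A$ and $E|v_j|_2^2=EB_{11}^2$. Thus $EG_{ij}^2=EA_{11}^2\,EB_{11}^2$, which equals 1 in the first case and is at most $\sigma_A^2\sigma_B^2$ in the second.

Now apply (5.5) conditionally on $v_j$. In the first case $g_j$ is conditionally $N(0,|v_j|_2^2I_n)$, which gives $\mu^2=2+2\log n$. In the second case FACT 2.1 gives $\mu^2=C\sigma_A^2\sigma_B^2\log(2n)$. Lemma 5.3 finishes the proof. □

*Remark* 6.1: This proves [1, Lemmas 6.1 and 6.3], with a logarithm in place of its square.

### 6.2 A Counterexample to the Reconstruction Claims

It is known that Kronecker measurements behave badly when the support is concentrated in one row [14]. Flatness does not exclude such supports.

**Theorem 6.1** Let $X=e_1\mathbf 1^T$, which is flat with $s=1$. Let $\eta=0$, let $A$ be arbitrary, and let $B$ be standard Gaussian with $m\le n/2$. With probability at least $1/2$, $X$ is not a minimizer of $MP_{Y,A,B,0}$.

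*Proof* By FACT 2.3, with probability at least $1/2$ no closed half-space through $0$ contains all columns of $B$. The convex cone they generate is then $\mathbb R^m$, so $-B\mathbf 1=Bc$ for some $c\ge0$. The vector $v=\mathbf 1+c$ has positive entries and $Bv=0$. For small $\epsilon>0$, the matrix $e_1(\mathbf 1-\epsilon v)^T$ has the same measurements as $X$ and a smaller norm. □

*Remark* 6.2: Take $t=2$, $\eta=0$ and $m=\lfloor n/2\rfloor$ with $n$ large, and let $\delta\downarrow0$. For Gaussian $A,B$, each of [1, Theorems 6.1 and 6.2] would give $P[X^*=X]\ge1-e^{-2}>1/2$. Both are therefore false. Their derivation applies a small-ball inequality for independent measurements to the $m^2$ dependent measurements in $AXB^T$.

## 7 Conclusions and Future Work

The Gaussian reconstruction theorem of [1] follows from the cone inequality (2.1) and a single estimate for a plane rotation, applied once per coordinate. Lemma 5.2 does not involve the matrix structure, so it also proves robust $l_1$-reconstruction of a $k$-sparse vector in $\mathbb R^N$ with leading term $2k\log N$.

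We have not optimized the penalties. Gordon's theorem gives the finer term $2k\log(N/k)$ with a smaller additive constant [4, 5], and it would be interesting to reach this by rotations. It also remains to find a correct replacement for the Kronecker theorems. By Theorem 6.1, this needs either more measurements or a further hypothesis, such as row sparsity.
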